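# Robust Stable Matchings of Type (1, n): A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching is *robust stable* for several stable matching instances if it is stable in each of them. All instances here have the same $n$ workers and $n$ firms, with strict and complete lists. Gangam, Mai, Raju and Vazirani proved that if, on one side, at most one agent changes its list, then the robust stable matchings form a sublattice, the worker-optimal and firm-optimal ones can be found in polynomial time when they exist, and the natural polytope is integral. We derive all three statements from one short lemma about sets of pairs, using no earlier theorem on stable matchings.

Under the same hypothesis, the lemma also gives Birkhoff's partial order in polynomial time, which those authors left open. For two instances in which $p\ge1$ workers and $q\ge1$ firms change, it decides existence in time $O(n^{\min(p,q)+1})$, improving on $O(n^{p+q+2})$.

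## 1 Introduction

Three facts underlie much of the theory of the stable matching problem of Gale and Shapley [GS62]. Stable matchings form a lattice, its two extreme elements can be computed quickly, and a small linear system describes their convex hull. If preferences may be revised after a matching is chosen, one wants a matching that is stable under several instances, and one would like to keep these three facts.

Gangam, Mai, Raju and Vazirani [GMRV] determined when this is possible. Suppose that $p$ workers and $q$ firms change their lists. All three facts survive if $\min(p,q)\le1$, while the lattice property and integrality can fail for $p=q=2$. This paper gives a simpler proof of their theorem.

### 1.1 Our contributions

We prove the theorem in its most general form, with any number of instances. Definitions are in Section 3.

**Theorem 1** ([GMRV]; the explicit time bound is ours). *Consider $k\ge1$ instances of type $(p,q)$ with $\min(p,q)\le1$, and let $\mathcal R$ be their set of robust stable matchings.*

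1. *The meet and the join of two members of $\mathcal R$ are the same in every instance and belong to $\mathcal R$. Thus $\mathcal R$ is a sublattice, possibly empty, of the lattice of each instance.*
2. *In time $O(kn^2)$ one can find the worker-optimal and firm-optimal members of $\mathcal R$, or determine that $\mathcal R$ is empty.*
3. *The fractional robust stable matching polytope is the convex hull of $\mathcal R$.*

The proof extends stability from matchings to arbitrary sets of pairs, and we call the resulting sets *settled*. Lemma 1 shows that, under the hypothesis of the theorem, if a settled set covers all workers, then giving each worker its best pair in the set yields a robust stable matching. Each part of the theorem is an application of this lemma to one set.

| Part | Proof in [GMRV] | Set to which we apply Lemma 1 |
|---|---|---|
| Lattice | Deduced from Conway's lattice theorem | The union of two matchings |
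| Optimal matchings | Two different algorithms with five lemmas each, invoking the Gale–Shapley analysis | The pairs that survive one deletion rule |
| Integrality | Deduced from the Teo–Sethuraman rounding theorem | The support of a vertex |

The first and third deductions in [GMRV] are short once the classical theorems are granted. Ours are about as short and do not need those theorems. For the second part, one algorithm serves both sides, and its correctness rests on a single invariant. The whole proof is in Sections 4.1–4.4.

We also reprove that the threshold is sharp (Theorem 2). Since the algorithm can start from any set of permitted pairs, it has two further consequences.

- When $\min(p,q)\le1$ and $\mathcal R\neq\emptyset$, Birkhoff's partial order for $\mathcal R$ can be computed in time $O(kn^4)$ (Theorem 3). The cases $(1,1)$ and $(1,n)$ are stated as open in [GMRV, GMRV26].
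- Existence can be decided, and $\mathcal R$ enumerated with polynomial delay, whenever $\min(p,q)$ is bounded (Theorem 4). The algorithm of [GMRV] needs $p+q$ to be bounded.

## 2 Related Work

Mai and Vazirani [MV18] and Gangam et al. [GMRV22] studied robustness to a change by one agent. Miyazaki and Okamoto [MO19] proved NP-hardness for unrestricted changes and gave an efficient algorithm when only one side changes. The closest work is [GMRV], whose results also appear in [GMRV26]. We keep one observation from it: two perfect matchings that agree at all but one agent of a side are equal. It is used once, in Lemma 1.

The other ingredients adapt known ideas. The lattice theorem for one instance is due to Conway; see [Knu76]. Our deletion rule is that of the extended Gale–Shapley algorithm [GI89], applied for all instances to one common set of pairs. Versions of the rule handle super-stability [Irv94], forbidden pairs [DFFS03], and both together [FIM07]. Gent et al. [GIM+01] interpret it as enforcing arc consistency.

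Vande Vate [Van89] proved integrality for one instance, and other proofs appear in [Rot92, RRV93, TS98, KPT16]. Taking the best pairs in the support of a fractional point, and then comparing tight constraints, is the method of [Rot92, RRV93]. Hu and Garg [HG21] use it for super-stable matchings. The poset in Theorem 3 is the poset of irreducible matchings of [GI89], also used in [HG21]. The enumeration in Theorem 4 follows Murty's partitioning scheme [Mur68].

What we add is a single condition on sets of pairs that serves all of these arguments and holds across instances.

## 3 Preliminaries

### 3.1 Stable matchings and their lattice

Let $W$ be a set of $n$ workers and $F$ a set of $n$ firms. An instance $I$ gives each agent $a$ a strict total order $>_a^I$ on the opposite side, where larger means better. All matchings are perfect, and $M(a)$ denotes the partner of $a$ in $M$. A pair $(w,f)$ *blocks* $M$ under $I$ if $f>_w^I M(w)$ and $w>_f^I M(f)$. If no pair blocks it, $M$ is *stable* under $I$.

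Write $M\preceq_I M'$ if $M(w)\ge_w^I M'(w)$ for every worker $w$. The *meet* $M\wedge_I M'$ assigns each worker the better of its two partners, and the *join* $M\vee_I M'$ assigns it the worse. For stable $M$ and $M'$, these are the operations of the stable matching lattice $\mathcal L_I$. We do not assume that they produce stable matchings, or even matchings. That is the case $k=1$ of Theorem 1(1).

A subset of a poset is *closed* if it contains all predecessors of its elements. A poset *generates* a lattice if its closed sets, ordered by inclusion, are isomorphic to that lattice. It is then called *Birkhoff's partial order* for the lattice.

### 3.2 Robust stable matchings

Fix $k$ instances on $W\cup F$. The letter $I$ always ranges over them. An agent *changes* if its list is not the same in all $k$ instances. The instances have *type $(p,q)$* if at most $p$ workers and at most $q$ firms change.

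Let $\mathcal R$ be the set of *robust stable* matchings, those stable under every $I$. A matching $M\in\mathcal R$ is *worker-optimal* if $M\preceq_I M'$ for all $M'\in\mathcal R$ and all $I$. *Firm-optimal* is defined symmetrically.

### 3.3 Linear programming formulation

The *fractional robust stable matching polytope* $P$ consists of the nonnegative arrays $x\in\mathbb R^{W\times F}$ whose rows and columns all sum to $1$ and which satisfy

$$
\sum_{w'<_f^I w}x_{w'f}\;\le\;\sum_{f'>_w^I f}x_{wf'}\qquad\text{for all } I,\ w,\ f. \tag{1}
$$

Subtracting both sides from $1-x_{wf}$ gives the equivalent form used in [GMRV], namely $\sum_{f'<_w^I f}x_{wf'}\le\sum_{w'>_f^I w}x_{w'f}$.

We identify a matching with its incidence vector. A matching violates (1) exactly when $(w,f)$ blocks it under $I$. Hence the integer points of $P$ are the members of $\mathcal R$.

## 4 Results

Sections 4.1–4.4 prove Theorem 1. Sections 4.5 and 4.6 contain the supplementary results, whose proofs, marked †, are in Appendix A.

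### 4.1 Settled sets

For $E\subseteq W\times F$ and an agent $a$, let $E(a)$ be the set of agents paired with $a$ in $E$.

**Definition 1.** The set $E$ is *settled* if the following holds for every instance $I$ and every $(w,f)\in W\times F$, whether or not $(w,f)\in E$:

$$
f\ge_w^I f'\ \text{ for all } f'\in E(w)\quad\Longrightarrow\quad w'\ge_f^I w\ \text{ for all } w'\in E(f). \tag{$*$}
$$

In words, if $w$ has no option better than $f$, then $f$ has no option worse than $w$.

For a matching $M$, condition $(*)$ reads $f\ge_w^I M(w)\Rightarrow M(f)\ge_f^I w$. So *a matching is settled if and only if it is robust stable*. Also, *a union of settled sets is settled*: the premise of $(*)$ passes from the union to each set, and the conclusion passes back to the union.

**Definition 2.** The set $E$ is *aligned* if, on at least one of the two sides, all agents $a$ but at most one order $E(a)$ in the same way in every instance.

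Subsets of aligned sets are aligned. If $\min(p,q)\le1$, every set is aligned.

**Lemma 1.** *Let $E$ be settled and aligned, with $E(w)\ne\emptyset$ for every worker $w$. Then $E$ contains a robust stable matching $\operatorname{top}(E)$ that, in every instance, gives each worker its best partner in $E$ and each firm its worst partner in $E$.*

*Proof.* Fix $I$, and let $M_I(w)$ be the best firm in $E(w)$ under $I$. By $(*)$ at the pair $(w,M_I(w))$, the worker $w$ is the worst partner of $M_I(w)$ in $E$. A firm has only one worst partner, so $M_I$ is injective. It is therefore a matching, and it gives every firm its worst partner. If $f>_w^I M_I(w)$, then $(*)$ at $(w,f)$ gives $M_I(f)\ge_f^I w$. Hence $M_I$ is stable under $I$.

Each agent's partner in $M_I$ is thus determined by the order that $I$ puts on its partners in $E$. Since $E$ is aligned, the matchings $M_I$ agree at all but at most one agent of some side. That agent receives the only partner left over. So the $M_I$ are all the same matching, and it is stable in every instance. ∎

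Robust stability and alignment treat the two sides alike. We may therefore also use Lemma 1, and anything derived from it, with workers and firms exchanged throughout, including in $(*)$.

### 4.2 Lattice structure

*Proof of Theorem 1(1).* Let $M,M'\in\mathcal R$. Their union is settled. By Lemma 1, $\operatorname{top}(M\cup M')$ lies in $\mathcal R$ and equals $M\wedge_I M'$ for every $I$. With the sides exchanged, the same argument gives a member of $\mathcal R$ that assigns each worker its worse partner in every instance. This is $M\vee_I M'$. ∎

### 4.3 Worker and firm optimal stable matchings

> **Algorithm 1.** Input: an aligned set $E_0$ of permitted pairs.
>
> 1. Set $E:=E_0$.
> 2. While $(*)$ fails for some $(I,w,f)$, delete from $E$ all pairs $(w',f)$ with $w'<_f^I w$.
> 3. If $E(w)=\emptyset$ for some worker $w$, report failure. Otherwise return $\operatorname{top}(E)$.

**Lemma 2.** *If an aligned set $E_0$ contains a robust stable matching, Algorithm 1 returns the worker-optimal one among those contained in $E_0$. Otherwise it reports failure. It can be implemented in time $O(kn^2)$.*

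*Proof.* Every robust stable $M\subseteq E_0$ stays inside $E$. Indeed, suppose that $M\subseteq E$ when $(I,w,f)$ is processed. The premise of $(*)$ gives $f\ge_w^I M(w)$. Stability then gives $M(f)\ge_f^I w$, so the pair $(M(f),f)$ is not deleted.

Each iteration deletes a pair, so the loop ends, and $E$ is then settled and aligned. If some $E(w)$ is empty, no such $M$ exists. Otherwise $\operatorname{top}(E)$ is robust stable by Lemma 1, and $\operatorname{top}(E)\preceq_I M$ for every $I$ and every matching $M\subseteq E$.

There are at most $n^2$ iterations, so the time is polynomial. For the stated bound, note that a triple needs processing only once, after its premise has become true. Precompute all ranks and use two kinds of pointers.

- For fixed $(I,w)$, the premise holds on a growing prefix of $w$'s list. The prefix ends at the first firm still in $E(w)$, or is the whole list if there is none. Keep a pointer to its end, and queue each triple as it enters the prefix.
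- For fixed $(I,f)$, step 2 clears a growing suffix of $f$'s list. Keep a pointer to its start.

Each of the $2kn$ pointers moves at most $n$ times. Each of the at most $n^2$ deletions requires inspecting the $k$ pointers of one worker. The total is $O(kn^2)$. ∎

*Proof of Theorem 1(2).* Run Algorithm 1 on $E_0=W\times F$, and run it again with the sides exchanged. ∎

### 4.4 Integrality of the polytope

*Proof of Theorem 1(3).* Since $P$ is bounded and contains $\mathcal R$, it suffices to show that every vertex $x$ of $P$ lies in $\mathcal R$. Let $E$ be the support of $x$. The premise of $(*)$ says that the right side of (1) is zero, and its conclusion says that the left side is zero. So $E$ is settled. It also covers every worker, so Lemma 1 gives $M=\operatorname{top}(E)\in\mathcal R$.

We claim that every inequality that is strict at $M$ is strict at $x$. For nonnegativity, this holds because $M\subseteq E$. Suppose that (1) is strict at $M$, so that it reads $0<1$. The right side is then positive at $x$, again because $M\subseteq E$. The left side is zero at $x$, because $M(f)\ge_f^I w$ and $M(f)$ is the worst partner of $f$ in $E$. This proves the claim.

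Thus $M$ satisfies with equality every constraint that is tight at $x$. A vertex is the only solution of its tight constraints, so $x=M$. ∎

### 4.5 The threshold is sharp

The next result is from [GMRV]. The appendix obtains both failures from one small construction.

**Theorem 2.**† *For every $n\ge4$, there are two instances of type $(2,2)$ for which $\mathcal R$ is not a sublattice of the lattice of the first instance. There are also two instances of type $(2,2)$ for which $P$ is not integral.*

### 4.6 Birkhoff's partial order and the general case

Both remaining results come from running Algorithm 1 on other sets $E_0$. The first forces one pair at a time.

**Theorem 3.**† *For $k$ instances of type $(p,q)$ with $\min(p,q)\le1$ and $\mathcal R\ne\emptyset$, a poset that has at most $n^2$ elements and generates $\mathcal R$ can be computed in time $O(kn^4)$.*

The second uses the fact that an agent with one permitted partner cannot spoil alignment. It is therefore enough to guess partners for all but one of the changing agents on a single side.

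**Theorem 4.**† *For $k$ instances of any type $(p,q)$, let $r=\max\{1,\min(p,q)\}$. In time $O(kn^{r+1})$ one can find a robust stable matching or determine that none exists. All robust stable matchings can be enumerated with delay $O(k(n^{r+1}+n^3))$.*

For example, existence for two instances of type $(2,n)$ can be decided in time $O(n^3)$. The theorem gives no polynomial bound when $\min(p,q)$ is unbounded.

## Appendix A: Omitted Proofs

*Proof of Theorem 2.* Take workers $1,2,3,4$, firms $a,b,c,d$, and the three instances below, with lists written best first. Only $1,2,a,b$ change.

| Agent | $A$ | $A'$ | $B$ |
|---|---|---|---|
| 1 | a b c d | a b c d | b a c d |
| 2 | b a c d | b a c d | a b c d |
| 3 | c d a b | c d a b | c d a b |
| 4 | d a c b | d a c b | d a c b |
| a | 2 1 3 4 | 2 4 1 3 | 1 4 2 3 |
| b | 1 2 3 4 | 1 2 3 4 | 2 1 3 4 |
| c | 4 3 1 2 | 4 3 1 2 | 4 3 1 2 |
| d | 3 4 1 2 | 3 4 1 2 | 3 4 1 2 |

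For $s,t\in\{0,1\}$, define a matching $M_{st}$. It contains $1a,2b$ if $s=0$ and $1b,2a$ if $s=1$. It contains $3c,4d$ if $t=0$ and $3d,4c$ if $t=1$.

In each of the groups $\{1,2,a,b\}$ and $\{3,4,c,d\}$, either both workers or both firms have their first choices. So no pair within a group blocks. Across the groups, the workers' lists allow only $(4,a)$ to block, and only when $t=1$. From the list of $a$ we see that all four matchings are stable under $A$, all but $M_{01}$ under $A'$, and all but $M_{11}$ under $B$.

For $(A,B)$, the matchings $M_{10}$ and $M_{01}$ are robust stable, but $M_{10}\vee_A M_{01}=M_{11}$ is not.

For $(A',B)$, consider

$$x=\tfrac12(M_{00}+M_{11})=\tfrac12(M_{10}+M_{01}).$$

The first expression shows that $x$ satisfies (1) for $A'$, and the second shows it for $B$. So $x\in P$. The only robust stable matchings in the support of $x$ are $M_{00}$ and $M_{10}$. Neither contains $3d$, whereas $x_{3d}=\frac12$. Hence $x$ is not in the convex hull of $\mathcal R$.

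For $n>4$, add worker–firm pairs whose members rank each other first and do not change. Append the new agents to the old lists in a fixed order, and add the new pairs to every $M_{st}$. The same argument applies. ∎

*Proof of Theorem 3.* By Theorem 1(1), all instances induce the same lattice on $\mathcal R$. Fix one instance and drop it from the notation. Let $M_\top$ be the worker-optimal member of $\mathcal R$, which is its least element under $\preceq$.

For each pair $e=(w,f)$, run Algorithm 1 with every pair permitted except the other pairs at $w$. If $e$ lies in some member of $\mathcal R$, this returns the least such member, which we call $M_e$. For $N\in\mathcal R$ we then have

$$
M_e\preceq N\iff f\ge_w N(w). \tag{2}
$$

The forward direction is the definition of $\preceq$. Conversely, if $f\ge_w N(w)$, then $M_e\wedge N\in\mathcal R$ contains $e$, so $M_e\preceq M_e\wedge N\preceq N$.

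Let $\Pi$ be the set of distinct matchings $M_e\ne M_\top$, ordered by $\preceq$. Constructing it takes $n^2$ runs of the algorithm and $O(n^4)$ comparisons, each of which takes constant time by (2).

For $N\in\mathcal R$, let $D(N)=\{K\in\Pi:K\preceq N\}$, a closed set. For a closed set $S\subseteq\Pi$, let $J(S)\in\mathcal R$ be the join of $S\cup\{M_\top\}$. Both maps preserve order, so it remains to show that they are inverse to each other.

Clearly $J(D(N))\preceq N$. For each $e\in N$, the set $D(N)\cup\{M_\top\}$ contains $M_e$, and $M_e$ contains $e$. Hence $J(D(N))=N$.

Clearly also $S\subseteq D(J(S))$. Let $M_e\in D(J(S))$, with $e=(w,f)$. Some $K\in S\cup\{M_\top\}$ gives $w$ the same partner as $J(S)$ does. By (2), $M_e\preceq K$. Since $M_e\ne M_\top$, we have $K\ne M_\top$, so $K\in S$. As $S$ is closed, $M_e\in S$. ∎

*Proof of Theorem 4.* By symmetry, assume $p\le q$. Choose a set $S$ of $r-1$ workers that contains all the changing workers but at most one. For each of the $n^{r-1}$ maps $g:S\to F$, let

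$$E_g=\{(w,f): w\notin S\ \text{ or }\ f=g(w)\}.$$

Each $E_g$ is aligned, and every matching lies in exactly one of them. By Lemma 2, running Algorithm 1 on all of them finds a robust stable matching, if there is one, in time $O(kn^{r+1})$.

To enumerate, number the workers $w_1,\dots,w_n$. For each successful run, push its input set and its output matching onto a stack. While the stack is nonempty, pop an entry $(E,M)$ and output $M$. Then, for $i=1,\dots,n$, form $E_i$ from $E$ by deleting $(w_i,M(w_i))$ and all pairs $(w_j,f)$ with $j<i$ and $f\ne M(w_j)$. Run Algorithm 1 on each of these aligned sets, and push the successful runs.

A matching in $E$ other than $M$ lies in exactly one $E_i$, the one for which $w_i$ is the first worker at which it differs from $M$. The matching $M$ lies in none. So the sets on the stack always partition the robust stable matchings not yet output, and each is output exactly once. After the initial phase, each output is followed by $n$ runs, which take time $O(kn^3)$. ∎
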